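# Frequency-Aware Truncation under a Memory Budget: Optimal Regret for Every Frequency Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse online learning truncates weights to save memory, and truncation tends to remove features that are rare but informative. Known remedies keep a statistic for every feature, which gives the saving back. We determine how well a rare feature can be learned when all memory is counted. Suppose that feature $i$ occurs $n_i$ times, with arbitrary order and signs. For linear losses on the $L_1$ ball and a memory of $S$ bits, with $S$ at least polylogarithmic, the optimal regret against feature $j$ is

$$\min\Big\{n_j,\ \sqrt{n_j+\tfrac1S\textstyle\sum_i\min(n_i,n_j)}\Big\}$$

up to polylogarithmic factors. One truncated method attains this for all features and all frequency profiles, without knowing or counting the frequencies. The lower bound holds for each profile separately. Under a Zipf law with exponent above one, the memory needed to learn a feature at the full-memory rate is its frequency rank. The upper bound extends to real-valued features and, with an additional term, to smooth convex losses.

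**Keywords:** Online Learning, Truncated Gradient, Rare Features, Memory–Regret Tradeoff, Data Streams.

## 1 Introduction

Online learning is used when the data do not fit in memory. In language processing the model may not fit either, because the vocabulary can be much larger than the number of examples. Truncated methods [10, 18] address this by pulling all weights toward zero and discarding those that reach it.

Oiwa, Matsushima and Nakagawa [22] observed that a uniform pull is biased against rare features. They proposed to scale the truncation of each feature by a norm of its past updates. That norm must be stored even when the weight is zero, so the model is sparse while the learner is not. This leaves a basic question: *can a learner protect rare features when it cannot remember which features are rare?*

The theory of learning with bounded memory does not yet answer this. With $d$ features, $T$ rounds and $S$ bits, Peng and Rubinstein [23] obtain regret $\tilde O(\sqrt{dT/S})$, which is optimal for dense data [27]. This bound is the same for every feature. It says nothing about a feature that occurs fewer than $\sqrt{dT/S}$ times, and nothing at all when $d\ge ST$.

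In this paper we answer the question for every frequency profile. In the regret against feature $j$, the product $dT$ is replaced by $\sum_i\min(n_i,n_j)$. Thus a more frequent feature interferes with $j$ no more than one of equal frequency does, and a rarer feature interferes only in proportion to its count. The dimension and the horizon otherwise enter through logarithms. The main device is to choose each truncation threshold from random samples that are used once and then discarded.

Section 2 gives the setting and related works. Section 3 constructs the method and states its regret bound, and Section 4 extends it to smooth losses. Section 5 evaluates the bound against a matching lower bound, and Section 6 concludes. Proofs are in the Appendix.

**Table 1.** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d\ge2$ | number of features | $L$ | $\lceil20\ln(4dT)\rceil$ |
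| $T=2^H\ge2$ | number of rounds | $\delta$ | $e^{-L}$ |
| $\mathbf e_i$ | $i$-th unit vector | $[a]_+$ | $\max(a,0)$ |
| $g_{t,i}$ | $i$-th entry of $\mathbf g_t$ | $C$ | an absolute constant |

## 2 Linear Online Learning with Bounded Memory

### 2.1 Problem Setting

Round $t$ proceeds as follows.

1. The learner outputs a weight vector $\mathbf w_t$ with $\|\mathbf w_t\|_1\le1$.
2. It receives $\mathbf g_t\in[-1,1]^d$ and gains $\langle\mathbf w_t,\mathbf g_t\rangle$.
3. It updates its state, and $\mathbf g_t$ is discarded.

The sequence is arbitrary but fixed in advance. The learner knows $d$, $T$ and $t$, and may draw random numbers. Its *memory* is the number of bits carried between rounds, including any random seeds it reuses. The regret against $\mathbf u$ and the regret against feature $j$ are

$$\mathrm{Reg}(\mathbf u)=\sum_t\langle\mathbf u-\mathbf w_t,\mathbf g_t\rangle,\qquad \mathrm{Reg}_j=\max\{\mathrm{Reg}(\mathbf e_j),\mathrm{Reg}(-\mathbf e_j)\}.$$

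For inputs $\mathbf x_t\in[-1,1]^d$ and labels $y_t=\pm1$, the choice $\mathbf g_t=y_t\mathbf x_t$ gives exactly the hinge-loss regret on the unit $L_1$ ball.

We measure frequency by

$$V_i=\sum_t g_{t,i}^2,\qquad Q(v)=\sum_i\min(V_i,v).$$

If the entries lie in $\{-1,0,1\}$, then $V_i$ is the number of occurrences of feature $i$, and $Q$ is a frequency cap statistic in the sense of Cohen [7].

Two reductions simplify the construction. First, replacing $\mathbf g_t$ by $(\mathbf g_t,-\mathbf g_t)$ lets us use nonnegative weights and comparators. This doubles $d$ and $Q$. Second, rounding the entries toward zero to multiples of $1/T$ changes the regret by at most 2 and increases no $V_i$. The methods and lemmas of Section 3 refer to this *reduced problem*.

### 2.2 Related Works

Truncated gradient [18], FOBOS [10] and regularized dual averaging [30] have $O(\sqrt T)$ regret for bounded gradients, but they do not enforce a memory budget. Frequency-aware truncation [22], stabilized truncation [19] and adaptive step sizes [9, 20] treat rare features separately through per-feature statistics. Golovin et al. [13] shorten these statistics but still keep one per feature. With memory linear in $d$, regret $\tilde O(1+\sqrt{V_j})$ is attainable for all $j$ at once [6]. The sublinear-memory methods of Steinhardt and Duchi [28] and Tai et al. [29] have one-pass guarantees for stochastic or randomly ordered data.

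The closest works concern the experts problem. Srinivas et al. [27] proved the lower bound $\Omega(\sqrt{dT/S})$. Peng and Zhang [24] gave the first sublinear-memory algorithm for arbitrary fixed sequences, and Aamand et al. [1] improved it. Peng and Rubinstein [23] matched the lower bound and asked what is possible for structured losses. They also showed that polylogarithmic memory does not suffice against an adaptive adversary. Braverman et al. [4] obtained regret $\tilde O(\sqrt{d|I|})$ on each interval $I$. These bounds are polynomial in $d$ and do not depend on the frequency of the comparator.

Several of our ingredients come from earlier work.

- Dyadic pruning of a pool, with some members kept from influencing the pruning, appears in [23]. Counting the times at which a good expert would survive if sampled appears in [23, 24].
- Subtracting a common amount from all counters is due to Misra and Gries [21]. Sampling counters under signed updates is studied in [8, 12].
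- The proof of Lemma 2 uses a perturbed-leader argument [15].
- Section 3.2 uses a weight floor as in fixed share [14], logarithmic wealth at several rates [5, 17], and a prior concentrated on a default strategy [11, 16, 25].
- Section 4 adapts online gradient boosting [2]. Section 5 adapts the planted-coordinate method [3, 26, 27] to sparse coordinates.

## 3 Sampled Truncated Methods

It is tempting to raise the truncation threshold whenever memory is full. However, a good feature may then trigger its own removal each time it is admitted. We avoid this by letting one sample make the predictions while other samples choose the thresholds. The rule is used twice below, so we state it in general form.

A *population* is a finite measure space $(\Omega,\mu)$. Each member $\omega$ has an *entry round*. From that round on it has a *height* $a_t(\omega)$, a measurable function of $\omega$ and the earlier thresholds $\lambda_1,\dots,\lambda_{t-1}$. A member is *present* in its entry round. A member present in round $t$ *survives* that round if $a_t(\omega)>\lambda_t$, and only then is it present in round $t+1$.

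Draw independent Poisson samples $P,P_0,\dots,P_H$ with intensity $\mu$. A *dyadic interval* is a set of rounds $J=\{m2^k+1,\dots,(m+1)2^k\}$. Its *panel* $P_J$ consists of the points of $P_k$ whose entry round lies in $J$.

> **Truncation rule.** The threshold $\lambda_t$ is the least $\lambda\ge0$ such that, for every dyadic $J$ ending at $t$, at most $4L$ present points of $P_J$ have height above $\lambda$. These panels are then discarded.

**Lemma 1.** *The sample $P$ is independent of the thresholds. With probability at least $1-4T\delta$, the following hold for all $t$.*

*(a) The members of $\Omega$ that survive round $t$ have measure at most $8L^2$.*

*(b) If $\lambda_t>0$, some present point of $P$ has height at least $\lambda_t$.*

*(c) In $P$, and in each panel not yet discarded, at most $16L^2$ points survive round $t$.*

Property (c) bounds the memory. Property (b) will let the learner earn back everything that truncation subtracts.

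### 3.1 Sampled Truncated Gradient

Consider the truncated update

$$z_{t,i}=[z_{t-1,i}+g_{t,i}-\lambda_t]_+,\qquad \mathbf z_0=\mathbf 0. \tag{1}$$

The Sampled Truncated Gradient method (STG) with rate $\eta>0$ stores only a sample of $\mathbf z_t$. Its population consists of the integer triples $(t,i,k)$ with $1\le k\le Tg_{t,i}$, each of measure $\eta/T$. Such a triple belongs to feature $i$, enters in round $t$, and has heights

$$a_t=k/T,\qquad a_{s+1}=a_s-\lambda_s+g_{s+1,i}.$$

STG applies the truncation rule, generating points in their entry round and keeping only survivors. It outputs $\mathbf w_{t+1}=\mathbf e_i$, where $i$ is the feature of the highest point of $P$ that survives round $t$. Ties go to the smallest index. If there is no such point, it outputs $\mathbf 0$.

If (c) ever fails, STG outputs $\mathbf 0$ from then on. Stored heights are multiples of $1/T$ in $[0,T]$, so the memory is always $O(L^4)$ bits.

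**Lemma 2.** *There are random variables $\kappa_t\ge0$ with $\mathbb E\kappa_t\le10\eta\|\mathbf g_t\|_2^2$ such that, with probability at least $1-5dT\delta$, STG satisfies*

$$\sum_{t=s+1}^{\tau}\big(g_{t,j}-\langle\mathbf w_t,\mathbf g_t\rangle\big)\le\frac{9L^2}{\eta}+\sum_{t=s+1}^{\tau}\kappa_t$$

*for all $j$ and all $0\le s\le\tau\le T$.*

Up to logarithms, this is the regret bound of gradient descent, obtained in polylogarithmic memory.

### 3.2 Frequency-Aware Sampled Truncation

STG still pays for every occurrence of every frequent feature. To remove this cost, we run STG on random subsets of the features. Occasionally a subset contains $j$ and no more frequent feature. Each run starts with a weight so small that an unsuccessful run costs almost nothing, and the truncation rule decides which runs to keep.

Fix an integer $1\le S\le d$. A *layer* has a rate $\varepsilon\le1/2$ and receives base weight vectors $\mathbf b_t$. Its population consists of *probes* $\omega=(J,D,B,\xi)$, where:

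- $J$ is a dyadic interval, and $D\le8d$ is a power of two, possibly 1.
- $B$ contains each feature with probability $1/D$, pairwise independently. A random affine map over a binary field describes $B$ in $O(L)$ bits.
- $\xi$ is the randomness of one copy of STG, drawn as needed.

For each pair $(J,D)$, the measure is $S$ times the law of $(B,\xi)$.

From the first round of $J$, a probe runs STG with rate $\varepsilon$ on the coordinates in $B$. Let $\mathbf p_t$ be its output, and let $r_t$ be

$$\ln\frac{1+\varepsilon\langle\mathbf p_t,\mathbf g_t\rangle}{1+\varepsilon\langle\mathbf b_t,\mathbf g_t\rangle}$$

rounded down to a multiple of $1/T$. The probe has a score $h$, which starts at $-3L$ and follows

$$a_t=h_{t-1}+r_t,\qquad h_t=\max(a_t-\lambda_t,\,-3L). \tag{2}$$

Here $\lambda_t$ is the threshold of the layer, chosen by the truncation rule with heights $a_t$. The entry round of the probe is the *last* round of $J$, so it cannot be removed earlier. A probe is *running* in round $t$ if $t\in J$ or it is present. The layer outputs

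$$\mathbf w_t=\frac{\delta\,\mathbf b_t+\sum_\omega e^{h_{t-1}(\omega)}\mathbf p_t(\omega)}{\delta+\sum_\omega e^{h_{t-1}(\omega)}}, \tag{3}$$

where the sums range over the running probes of $P$. If (c) fails, or if one of the $H+2$ samples has more than $2SL^2$ probes with $t\in J$, the layer copies its base from then on.

Frequency-aware Sampled Truncation (FST) is a stack of $H+3$ layers with independent randomness. Layer $m$ has rate $2^{-m}$. The first base is $\mathbf 0$, each later base is the output of the preceding layer, and the last layer gives the prediction.

### 3.3 Regret Analysis of FST

For a sequence of weight vectors, let

$$U_\varepsilon(\mathbf w)=\frac1\varepsilon\sum_t\ln(1+\varepsilon\langle\mathbf w_t,\mathbf g_t\rangle).$$

In terms of $U_\varepsilon$, a layer loses almost nothing to its base and competes with each feature.

**Lemma 3.** *Fix the gains and the base sequence. With probability at least $1-5T\delta$,*

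$$U_\varepsilon(\mathbf w)\ge U_\varepsilon(\mathbf b)-3T\delta/\varepsilon. \tag{4}$$

*For each $j$ and each $v\ge\max(1,V_j)$, with probability at least $1-6T\delta$,*

$$U_\varepsilon(\mathbf w)\ge\sum_tg_{t,j}-400L^3\Big(\varepsilon v+\frac1\varepsilon+\frac{Q(v)}{\varepsilon Sv}\Big). \tag{5}$$

Choosing the right layer for each feature gives the main result. Define

$$\rho_j(S)=\min\big\{R\ge1:\ R^2\ge V_j+Q(V_j+R)/S\big\}. \tag{6}$$

**Theorem 1.** *FST uses $O(SL^8)$ bits, and each $\mathbf w_t$ has $O(SL^3)$ nonzero entries. For every fixed sequence in $[-1,1]^d$, with probability at least $1-(dT)^{-10}$,*

$$\mathrm{Reg}(\mathbf u)\le3+CL^3\sum_j|u_j|\,\rho_j(S)\qquad\text{for all }\|\mathbf u\|_1\le1. \tag{7}$$

Two immediate estimates are

$$\rho_j(S)\le1+\sqrt{V_j+\tfrac1S\textstyle\sum_t\|\mathbf g_t\|_2^2},\qquad \rho_j(S)=O\Big(\sqrt{dV_j/S}+d/S\Big).$$

Either one recovers the rate of [23] on dense data. The first does not involve the dimension, and the second does not involve the horizon.

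## 4 FST with Smooth Losses

Now let $\ell_t(\mathbf w)=\phi_t(\langle\mathbf w,\mathbf x_t\rangle)$ with $\mathbf x_t\in[-1,1]^d$. Assume that $\phi_t$ is convex on $[-1,1]$, that $|\phi_t'|\le G$, and that $\phi_t'$ is $\beta$-Lipschitz. The logistic and squared losses are examples.

We cannot feed FST its own gradients, because they depend on its randomness. Following [2], we use $N$ independent copies, each of which sees only gradients determined by earlier copies. We also add an $L_1$ penalty weighted by $x_{t,i}^2$, in the spirit of [22]. This makes the curvature term depend on the frequencies of the comparator's features instead of on $T$.

Replace $\mathbf x_t$ by $(\mathbf x_t,-\mathbf x_t)$, so that weights are nonnegative. Let $\mathbf p^k_t$ be the output of copy $k$, and set

$$\mathbf w^0_t=\mathbf 0,\qquad \mathbf w^k_t=(1-\gamma_k)\mathbf w_t^{k-1}+\gamma_k\mathbf p_t^k,\qquad\gamma_k=\frac2{k+1}.$$

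The prediction is $\mathbf w_t^N$. Copy $k$ receives the gains

$$g^k_{t,i}=-\frac{\phi_t'(\langle\mathbf w_t^{k-1},\mathbf x_t\rangle)\,x_{t,i}+c_kx_{t,i}^2}{G+6\beta},\qquad c_k=\frac{4\beta}k+\beta\gamma_k. \tag{8}$$

**Theorem 2.** *Define $V_j$ and $\rho_j(S)$ from the inputs $\mathbf x_t$. This method uses $O(NSL^8)$ bits. For every fixed sequence of losses, with probability at least $1-N(dT)^{-10}$, all $\|\mathbf u\|_1\le1$ satisfy*

$$\sum_t\big(\ell_t(\mathbf w_t^N)-\ell_t(\mathbf u)\big)\le(G+6\beta)\Big(3+CL^3\sum_j|u_j|\rho_j(S)\Big)+\frac{12\beta}N\sum_j|u_j|V_j.$$

## 5 Evaluation of Optimality

We return to linear losses and compare FST with all learners of the same memory. Fix a profile $\mathbf n\in[0,T]^d$ and a feature $j$ with $n_j\ge1$.

An *instance* consists of a permutation $\pi$ and a random sequence in $\{-1,0,1\}^d$, independent of the learner's randomness, with $\mathbb EV_{\pi(i)}\le n_i$ for all $i$. The permutation hides the name of the target feature. Let $\mathcal R_j(\mathbf n,S)$ be the infimum over $S$-bit learners of the supremum over instances of $\mathbb E\,\mathrm{Reg}_{\pi(j)}$. Put

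$$\sigma_j(\mathbf n,S)=\min\Big\{n_j,\ \sqrt{n_j+\tfrac1S\textstyle\sum_i\min(n_i,n_j)}\Big\}.$$

**Theorem 3.** *For every such $\mathbf n$ and $j$, and every $S\ge1$,*

$$\mathcal R_j(\mathbf n,S)\ge\frac{\sigma_j(\mathbf n,S)}{34\sqrt{1+\ln d}}.$$

*This holds even if the learner knows $\mathbf n$ and $j$ and has free access to a random string.*

**Corollary 1.** *For $S\ge CL^8$,*

$$\frac{\sigma_j(\mathbf n,S)}{34\sqrt{1+\ln d}}\le\mathcal R_j(\mathbf n,S)\le CL^7\sigma_j(\mathbf n,S).$$

*A single learner attains the upper bound for all $\mathbf n$ and $j$.*

**Table 2.** Optimal regret against feature $j$, up to polylogarithmic factors. Each entry is capped at $n_j$.

| Profile | Regret with $S\le d$ bits |
|---|---|
| $n_i=T$ for all $i$ (known [23, 27]) | $\sqrt{dT/S}$ |
| $j$ is the rarest feature | $\sqrt{dn_j/S}$ |
| $j$ is the most frequent feature, and $\sum_in_i=kT$ | $\sqrt{n_j+kT/S}$ |
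| Zipf law $n_i=Ti^{-a}$ with fixed $a>1$ | $\sqrt{n_j(1+j/S)}$ |

The last row follows from $jn_j\le\sum_i\min(n_i,n_j)\le\frac a{a-1}jn_j$. It has two consequences, both up to polylogarithmic factors. For $n_j\gg1$, the full-memory rate $\sqrt{n_j}$ is attainable exactly when $S$ reaches the rank $j$. Also, polylogarithmic memory gives regret much smaller than $n_j$ for all ranks up to $T^{1/(a+1)}$.

## 6 Conclusion

We determined, up to polylogarithmic factors, the regret that a memory budget forces against each feature under every frequency profile. Rare features can be protected without storing their frequencies, and one truncated method does so optimally for all of them.

The matching bounds concern linear losses, which include the hinge loss on the unit $L_1$ ball. For smooth losses we proved an upper bound only, and we do not claim that its division of memory between $N$ and $S$ is optimal. The logarithmic factors are large, and a practical implementation would need to reduce them.

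## Appendix

We use $L\ge56$, $H+3\le L$, and two standard bounds for a Poisson variable $X$. If $\mathbb EX\ge M$, then $\Pr(X\le M/2)\le e^{-M/8}$. If $\mathbb EX\le M$, then $\Pr(X>2M)\le e^{-M/3}$.

### Proof of Lemma 1

By induction, $\lambda_1,\dots,\lambda_t$ are functions of the panels of intervals ending by round $t$. They are therefore independent of $P$ and of all other panels. For (a) and (b), fix a dyadic $J$ ending at $t$ and condition on $\lambda_1,\dots,\lambda_{t-1}$. Let $\Omega_J$ be the set of members that enter in $J$ and are present in round $t$.

(a) Let $y$ be the least nonnegative number with $\mu\{\omega\in\Omega_J:a_t>y\}\le8L$. It exists by right continuity. If $y>0$, then $\mu\{\omega\in\Omega_J:a_t\ge y\}\ge8L$. Except with probability $\delta$, the latter set contains more than $4L$ points of $P_J$, which forces $\lambda_t\ge y$. If $y=0$, then $\lambda_t\ge y$ holds trivially.

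Hence the survivors that entered in $J$ have measure at most $8L$, in round $t$ and in all later rounds. There are fewer than $2T$ dyadic intervals, and every prefix of rounds is a disjoint union of at most $L$ of them. So (a) fails with probability at most $2T\delta$.

(b) The restrictions of $P$ and $P_J$ to $\Omega_J$ are independent Poisson samples with equal intensity. Given their union, each point belongs to one or the other by an independent fair coin. Order the union by decreasing height, breaking ties at random. The probability that it begins with $4L+1$ points of $P_J$ is at most $2^{-4L-1}$.

If $\lambda_t>0$, minimality gives some $J$ ending at $t$ with more than $4L$ present panel points of height at least $\lambda_t$. Failure of (b) then implies the event just bounded. The total probability is at most $T\delta$.

(c) Condition on $\lambda_1,\dots,\lambda_t$. If (a) holds in round $t$, each count in (c) is Poisson with mean at most $8L^2$. At most $H+2$ of these counts can be nonzero in a round. The total failure probability is at most $T(H+2)e^{-8L^2/3}\le T\delta$. ∎

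### Proof of Lemma 2

We analyze STG without its stopping rule. The two runs agree when (c) holds.

All thresholds are multiples of $1/T$. Suppose that, after subtraction of $\lambda_{t-1}$, the surviving members of feature $i$ occupy the heights $1/T,2/T,\dots,z_{t-1,i}$ once each. Round $t$ shifts them by $g_{t,i}$. If $g_{t,i}>0$, the new members fill the heights $1/T,\dots,g_{t,i}$. So the positive heights in round $t$ are $1/T,\dots,[z_{t-1,i}+g_{t,i}]_+$, and subtracting $\lambda_t$ leaves $1/T,\dots,z_{t,i}$. By induction this description always holds. In particular, the survivors have measure $\eta\|\mathbf z_t\|_1$.

Let $i_t$ be the feature played in round $t$, with $i_t=0$ and $g_{t,0}=0$ when $\mathbf w_t=\mathbf 0$. Let $\bar m_t$ be the maximum of 0 and the heights of the present points of $P$. Set $m_t=[\bar m_t-\lambda_t]_+$, $m_0=0$, and

$$\kappa_t=\bar m_t-m_{t-1}-g_{t,i_t}.$$

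If $i_t\ne0$, the point that was played has height $m_{t-1}+g_{t,i_t}$ in round $t$. Otherwise $m_{t-1}=0$. In both cases $\kappa_t\ge0$.

*The mean of $\kappa_t$.* Condition on all thresholds, which leaves the law of $P$ unchanged. Let $E_1,\dots,E_d$ be independent variables on $\{0,1/T,2/T,\dots\}$ with $\Pr(E_i\ge k/T)=e^{-\eta k/T}$. Put $Y_0=0$ and $Y_i=z_{t-1,i}-E_i$, and let $I$ be the smallest maximizer of $Y_i$. Then $(i_t,m_{t-1})$ has the law of $(I,Y_I)$, and $\bar m_t$ has the law of $\max_{i\ge0}(Y_i+g_{t,i})$. If $I'$ attains the latter maximum, then $\mathbb E\kappa_t=\mathbb E\Delta$, where

$$\Delta=Y_{I'}+g_{t,I'}-Y_I-g_{t,I}.$$

Suppose that $\Delta>0$. Then $I\ne I'$. Let $i$ be whichever of $I,I'$ has the larger $|g_{t,i}|$, so that $g_{t,i}\ne0$. Since $0\le Y_I-Y_{I'}\le2|g_{t,i}|$, we have

$$\Delta\le2|g_{t,i}|\qquad\text{and}\qquad\big|Y_i-\max_{k\ne i}Y_k\big|\le2|g_{t,i}|.$$

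For a fixed $i$ with $g_{t,i}\neq0$, and given the other coordinates, the second condition allows at most $4T|g_{t,i}|+1\le5T|g_{t,i}|$ values of $E_i$. Each value has probability at most $\eta/T$. Summing over $i$ gives $\mathbb E\kappa_t\le10\eta\|\mathbf g_t\|_2^2$.

*The regret.* Under (b), $m_t=\bar m_t-\lambda_t$ for all $t$. Therefore

$$\sum_{t=s+1}^\tau g_{t,i_t}=m_\tau-m_s+\sum_{t=s+1}^\tau(\lambda_t-\kappa_t).$$

Under (a), $m_s\le\|\mathbf z_s\|_1\le8L^2/\eta$. Since $\Pr(E_j>L/\eta)\le\delta$, we also have $m_\tau\ge z_{\tau,j}-L/\eta$ for all $\tau$ and $j$, except with probability $dT\delta$. Finally, (1) gives $z_{\tau,j}\ge\sum_{t=s+1}^\tau(g_{t,j}-\lambda_t)$. Substituting these three bounds cancels the thresholds and proves the lemma. ∎

### Proof of Lemma 3

We analyze the layer without its stopping rule. In each sample, the number of probes with $t\in J$ is Poisson with mean at most $SL^2$. So, with probability at least $1-5T\delta$, all these numbers are at most $2SL^2$ and (a)–(c) hold. Call this event $\mathcal E$. On $\mathcal E$ the stopping rule is never used.

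**Step 1: the layer earns its thresholds.** Assume $\mathcal E$. Let $Z_{t-1}$ be the denominator of (3), and let $Z_T=\delta+\sum e^{h_T}$, summed over the final survivors in $P$. Put $\bar Z_t=\delta+\sum e^{a_t}$, summed over the probes of $P$ running in round $t$. Since $r_t$ is rounded down, (2) and (3) give

$$\bar Z_t\le Z_{t-1}\,\frac{1+\varepsilon\langle\mathbf w_t,\mathbf g_t\rangle}{1+\varepsilon\langle\mathbf b_t,\mathbf g_t\rangle}.$$

Among the probes counted in $Z_t$, only those with $t+1\in J$ can be new or have their score raised to the floor. This adds at most $2SL^2\delta^3\le\delta^2$. Hence $Z_0\le\delta(1+\delta)$, and

$$Z_t\le\delta+e^{-\lambda_t}(\bar Z_t-\delta)+\delta^2\le(1+2\delta)e^{-\lambda_t}\bar Z_t.$$

For $\lambda_t=0$, the last inequality uses $\bar Z_t\ge\delta$. For $\lambda_t>0$, it uses $e^{-\lambda_t}\bar Z_t\ge1$, which follows from (b).

Let $h^*$ be the maximum of 0 and the final scores of the survivors in $P$. Then $Z_T\ge\delta e^{h^*}$. Multiplying the inequalities above over all rounds yields

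$$\varepsilon U_\varepsilon(\mathbf w)\ge\varepsilon U_\varepsilon(\mathbf b)+\sum_t\lambda_t+h^*-3T\delta. \tag{9}$$

This proves (4).

**Step 2: enough probes follow feature $j$.** Let $F=\{i:V_i>v\}$, so that $j\notin F$. Let $D\ge1$ be the least power of two with $D\ge4Q(v)/v$. Then

$$D\le\max(1,8Q(v)/v)\le8d,\qquad |F|\le D/4.$$

Define

$$\nu_t=g_{t,j}^2+\frac1D\sum_{i\notin F,\ i\ne j}g_{t,i}^2,$$

so that $\sum_t\nu_t\le5v/4$. Also define

$$A(\tau)=\sum_{t\le\tau}\Big(\varepsilon g_{t,j}-88L\varepsilon^2\nu_t-\ln(1+\varepsilon\langle\mathbf b_t,\mathbf g_t\rangle)-\lambda_t\Big).$$

Fix $s$ and a dyadic $J$ containing $s+1$. Call a probe $(J,D,B,\xi)$ *good from $s$* if

$$\sum_{t=s+1}^\tau(r_t-\lambda_t)\ge A(\tau)-A(s)-10L^2\qquad\text{for all }\tau\ge s. \tag{10}$$

Here the probe's copy of STG is continued to round $T$, whether or not the probe survives. The thresholds cancel in (10), so goodness does not depend on them. We claim that a random $(B,\xi)$ is good with probability at least $1/(4D)$.

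Condition on $j\in B$, which has probability $1/D$. By pairwise independence, $B$ meets $F$ with probability at most $1/4$. The conclusion of Lemma 2 fails for the probe with probability at most $1/4$. With $\kappa_t$ from that lemma, set

$$\zeta_t=\big(\varepsilon\kappa_t+\varepsilon^2\langle\mathbf p_t,\mathbf g_t\rangle^2\big)\,\mathbf 1[B\cap F=\emptyset].$$

Given $B$, the first factor has mean at most $11\varepsilon^2\sum_{i\in B}g_{t,i}^2$. Pairwise independence then gives $\mathbb E\zeta_t\le11\varepsilon^2\nu_t$.

For $m=0,\dots,\lceil\log_2(dT)\rceil$, let $\tau_m$ be the last $\tau$ with $\varepsilon^2\sum_{t=s+1}^\tau\nu_t\le2^m$. There are at most $L$ values of $m$, and the last $\tau_m$ equals $T$. By Markov's inequality, $\sum_{t=s+1}^{\tau_m}\zeta_t\le44L\,2^m$ for all $m$, except with probability $1/4$. Since $\zeta_t\ge0$, this implies

$$\sum_{t=s+1}^\tau\zeta_t\le44L+88L\varepsilon^2\sum_{t=s+1}^\tau\nu_t\qquad\text{for all }\tau\ge s.$$

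With conditional probability at least $1/4$, none of these three failures occurs. In that case Lemma 2 and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ give

$$\sum_{t=s+1}^\tau\ln(1+\varepsilon\langle\mathbf p_t,\mathbf g_t\rangle)\ge\sum_{t=s+1}^\tau\big(\varepsilon g_{t,j}-88L\varepsilon^2\nu_t\big)-9L^2-44L.$$

Rounding $r_t$ costs at most 1 in total, and $44L+1\le L^2$. This proves the claim.

**Step 3: a good probe survives.** Condition on the thresholds. Put $c=11L^2$ and $K=\lceil4LD/S\rceil$. We show that, with probability at least $1-\delta$,

$$h^*\ge A(T)-Kc. \tag{11}$$

We may assume $A(T)>Kc$. For $k=0,\dots,K$, let $s_k$ be the last $s\ge0$ with $A(s)\le kc$. The function $A$ increases by at most 2 per round. Hence $A(\tau)>kc-2$ for all $\tau\ge s_k$, and $s_0<\dots<s_K<T$.

For $k<K$, let $J_k$ be the smallest dyadic interval containing $I_k=\{s_k+1,\dots,s_{k+1}\}$. Either $J_k=I_k$ is a single round, or $I_k$ contains the two middle rounds of $J_k$. The $I_k$ are disjoint, so the $J_k$ are distinct.

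Consider a probe $(J_k,D,B,\xi)$ that is good from $s_k$. Its score before round $s_k+1$ is at least $-3L$. By (2) and (10), for all $\tau\ge s_{k+1}$,

$$a_\tau-\lambda_\tau\ge A(\tau)-kc-10L^2-3L\ge A(\tau)-(k+1)c+2>0.$$

Its entry round is at least $s_{k+1}$. It therefore survives round $T$, with score at least $A(T)-Kc$.

By Step 2, these probes have total measure at least $KS/(4D)\ge L$. Since $P$ is independent of the thresholds, it contains one of them except with probability $\delta$. This proves (11).

Substituting (11) into (9) cancels both the base and the thresholds:

$$\varepsilon U_\varepsilon(\mathbf w)\ge\varepsilon\sum_tg_{t,j}-110L\varepsilon^2v-11L^2K-1.$$

Since $K\le1+4L\big(1+8Q(v)/(Sv)\big)$, inequality (5) follows. ∎

### Proof of Theorem 1

There are $O(L)$ layers, each with $O(L)$ samples. A sample stores $O(SL^2)$ probes, and a probe takes $O(L^4)$ bits. Only the probes of $P$ enter (3), and each contributes at most one nonzero entry. This gives the memory and sparsity bounds.

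Consider first the reduced problem. Each base is independent of the randomness of its layer, so Lemma 3 applies conditionally on it. By concavity, $\varepsilon^{-1}\ln(1+\varepsilon x)$ is at most $x$ and is nonincreasing in $\varepsilon$. Write $\mathbf w^{(m)}$ for the output of layer $m$, with $\mathbf w^{(0)}=\mathbf 0$. Applying (4) to all later layers gives

$$\sum_t\langle\mathbf w_t,\mathbf g_t\rangle\ge U_{2^{-m}}(\mathbf w^{(m)})-24LT^2\delta\ge U_{2^{-m}}(\mathbf w^{(m)})-1 \tag{12}$$

for every $m\ge0$. In particular, $\mathrm{Reg}(\mathbf 0)\le1$.

For feature $j$, take $R=\rho_j(S)$ and $v=V_j+R$. Since $1/(T+1)\le R/v\le1$, some layer has rate $\varepsilon\in\big(R/(4v),\,R/(2v)\big]$. For this layer, (6) gives

$$\varepsilon v\le R/2,\qquad \frac1\varepsilon\le\frac{4v}R\le8R,\qquad\frac{Q(v)}{\varepsilon Sv}\le\frac{4Q(v)}{SR}\le4R.$$

By (5) and (12), $\mathrm{Reg}(\mathbf e_j)\le1+5000L^3\rho_j(S)$. The failure probability over all layers and features is at most $(5L+6d)T\delta\le(dT)^{-10}$.

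Regret is affine in the comparator. So every $\mathbf u\ge0$ with $\|\mathbf u\|_1\le1$ satisfies

$$\mathrm{Reg}(\mathbf u)\le1+5000L^3\sum_ju_j\rho_j(S). \tag{13}$$

Rounding the gains adds at most 2 and does not increase $\rho_j$. Doubling the features doubles $Q$, which replaces $4R$ by $8R$ above. This proves (7). ∎

### Proof of Theorem 2

We work with the doubled features. For a sequence of nonnegative weight vectors, write

$$\mathcal L(\mathbf w)=\sum_t\ell_t(\mathbf w_t),\qquad\Psi(\mathbf w)=\sum_{t,i}w_{t,i}x_{t,i}^2.$$

Since $\|\mathbf w_t\|_1\le1$, the Cauchy–Schwarz inequality gives $\sum_t\langle\mathbf w_t,\mathbf x_t\rangle^2\le\Psi(\mathbf w)$.

The gains (8) are independent of the randomness of copy $k$. They satisfy $|g^k_{t,i}|\le|x_{t,i}|$ because $c_k\le6\beta/k$. Let $\Gamma$ be the first term on the right side of the theorem. By (13) and the remarks following it, with the stated probability all $k$ and $\mathbf u$ satisfy

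$$\sum_t\langle\nabla\ell_t(\mathbf w_t^{k-1}),\mathbf p_t^k-\mathbf u\rangle+c_k\Psi(\mathbf p^k)\le c_k\Psi(\mathbf u)+\Gamma. \tag{14}$$

Smoothness gives

$$\mathcal L(\mathbf w^k)\le\mathcal L(\mathbf w^{k-1})+\gamma_k\sum_t\langle\nabla\ell_t(\mathbf w_t^{k-1}),\mathbf p_t^k-\mathbf w_t^{k-1}\rangle+\beta\gamma_k^2\big(\Psi(\mathbf p^k)+\Psi(\mathbf w^{k-1})\big).$$

For $k\ge1$, let $\Delta_k=\mathcal L(\mathbf w^k)-\mathcal L(\mathbf u)+(4\beta/k)\Psi(\mathbf w^k)$. Linearity of $\Psi$, inequality (14) and convexity of the losses give

$$\begin{aligned}\Delta_k\le{}&(1-\gamma_k)\big(\mathcal L(\mathbf w^{k-1})-\mathcal L(\mathbf u)\big)+\Big((1-\gamma_k)\frac{4\beta}k+\beta\gamma_k^2\Big)\Psi(\mathbf w^{k-1})\\&+\gamma_k\big(c_k\Psi(\mathbf u)+\Gamma\big).\end{aligned}$$

For $k=1$ the first line of the right side vanishes. For $k\ge2$ it is at most $(1-\gamma_k)\Delta_{k-1}$, because

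$$\frac{\gamma_k^2}{1-\gamma_k}=\frac4{k^2-1}\le\frac4{k-1}-\frac4k.$$

With $\Delta_0=0$, it follows that

$$k(k+1)\Delta_k\le(k-1)k\Delta_{k-1}+12\beta\Psi(\mathbf u)+2k\Gamma.$$

Summing over $k$ gives $\Delta_N\le\Gamma+12\beta\Psi(\mathbf u)/(N+1)$. Finally, $\Psi(\mathbf u)=\sum_j|u_j|V_j$ and $\Psi(\mathbf w^N)\ge0$. ∎

### Proof of Theorem 3

**Step 1: a bound for any memory.** Let only feature $j$ occur, independently in each round with probability $n_j/T$ and with a uniform sign. Every learner has expected gain zero. The sum $X=\sum_tg_{t,j}$ has $\mathbb EX^2=n_j$ and $\mathbb EX^4\le n_j+3n_j^2\le4n_j^2$. By Hölder's inequality,

$$\mathcal R_j\ge\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt{n_j}}2. \tag{15}$$

**Step 2: the planted instances.** Sort the numbers $\min(n_i,n_j)$ as $m_1\ge m_2\ge\cdots$, with feature $j$ first. Let $D$ be an index $k$ maximizing $km_k$. Put $b=m_D$, and let $\mathcal D$ be the set of the first $D$ features. Since $m_k\le Db/k$,

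$$\sum_i\min(n_i,n_j)\le Db(1+\ln d). \tag{16}$$

Set $R=\min\{n_j/2,\ \frac1{16}\sqrt{Db/S}\}$. We show that $\mathcal R_j\ge R/2$. If $R<1/4$ or $D<4$, this follows from (15). Otherwise put

$$T'=\lceil\max(b/2,2R)\rceil,\qquad q=\frac b{2T'},\qquad\alpha=\frac R{T'}.$$

Then $T'\le T$, $T'\le\max(b,4R)$, $q\le1$ and $\alpha\le1/2$.

Under the null law $\mathbb P_0$, the entries $g_{t,i}$ with $t\le T'$ and $i\in\mathcal D$ are independent. They equal $+1$ and $-1$ with probability $q/2$ each, and 0 otherwise. All other entries are zero. For $k\in\mathcal D$, the law $\mathbb P_k$ is obtained by overwriting each $g_{t,k}$, $t\le T'$, with $+1$ independently with probability $\alpha$.

Under $\mathbb P_k$, feature $k$ has expected count at most $b/2+R\le n_j$, and the other features of $\mathcal D$ have expected count $b/2$. So $\mathbb P_k$, together with the permutation exchanging $j$ and $k$, is an instance.

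**Step 3: information in one round.** Fix the learner's random string. Let $M_t$ be its state after round $t$, and condition on $M_{t-1}$. Put

$$z=\frac{\mathbb P_0(M_t\mid g_{t,k}=1)}{\mathbb P_0(M_t)}\in[0,2/q],\qquad f(z)=z\ln z-z+1.$$

The likelihood ratio of $M_t$ under $\mathbb P_k$ and $\mathbb P_0$ is $1+\alpha(z-1)$, and $\mathbb E_0z=1$. We use the inequalities

$$x-\ln(1+x)\le\frac{x^2}{1+x}\quad(x>-1),\qquad f(z)\ge\frac{(z-1)^2}{2\max(1,z)}.$$

They bound the divergence between the two laws of $M_t$:

$$-\mathbb E_0\ln(1+\alpha(z-1))\le\mathbb E_0\frac{\alpha^2(z-1)^2}{1-\alpha+\alpha z}\le\min\Big(2\alpha,\frac{4\alpha^2}q\Big)\mathbb E_0f(z).$$

In the last step, the denominator is at least $1/2$ for $z\le1$ and at least $\max(1,\alpha z)$ for $z>1$.

Under $\mathbb P_0$, the mutual information satisfies $I(M_t;g_{t,k})\ge(q/2)\,\mathbb E_0f(z)$. The coordinates are independent, so $\sum_kI(M_t;g_{t,k})\le I(M_t;\mathbf g_t)\le S$.

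**Step 4: the regret.** Let $\mathrm{KL}_k$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ between the laws of the state sequence, and let $\mathrm{TV}_k$ be their total variation distance. By the chain rule, Step 3 and $\alpha/q=2R/b$,

$$\frac1D\sum_{k\in\mathcal D}\mathrm{KL}_k\le\frac{T'S}D\min\Big(\frac{8R}b,\frac{32R^2}{b^2}\Big)\le\frac{32SR^2}{Db}\le\frac18.$$

By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}_k$ is at most $1/4$.

The vector $\mathbf w_t$ is a function of $M_{t-1}$. So the expected gain under $\mathbb P_k$ is

$$\alpha\sum_{t\le T'}\mathbb E_kw_{t,k}\le\alpha\sum_{t\le T'}\big(\mathbb E_0|w_{t,k}|+\mathrm{TV}_k\big).$$

Its average over $k$ is at most $R(1/D+1/4)\le R/2$, while $\mathbf e_k$ has expected gain $R$. These bounds remain true after averaging over the random string. Hence some $k$ has expected regret at least $R/2$.

Finally, (15) and (16) give

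$$\sigma_j\le\sqrt{n_j}+16R\sqrt{1+\ln d}\le34\sqrt{1+\ln d}\;\mathcal R_j.\qquad∎$$

### Proof of Corollary 1

The lower bound is Theorem 3. For the upper bound, run FST with the largest parameter $S'\le d$ whose memory bound fits in $S$ bits.

Fix a sequence in $\{-1,0,1\}^d$ with counts $\mathbf V$. We claim that $\min(V_j,\rho_j(S'))\le2\sigma_j(\mathbf V,S')$. This is clear if $V_j=0$. Otherwise let $s=\sqrt{V_j+Q(V_j)/S'}\ge1$. If $V_j<2s$, the claim is immediate. If $V_j\ge2s$, then $R=2s$ is feasible in (6), because $Q(2V_j)\le2Q(V_j)$.

Applying (7) with $\mathbf u=\mathbf 0$ gives $\mathrm{Reg}_j\le3+V_j$. Applying it with $\mathbf u=\pm\mathbf e_j$ gives $\mathrm{Reg}_j\le3+CL^3\rho_j(S')$. The failure event contributes at most 1 to the expectation. So, for every feature $j$,

$$\mathbb E\,\mathrm{Reg}_j\le4+2CL^3\sigma_j(\mathbf V,S').$$

The function $\sigma_j$ is concave and nondecreasing in the counts. By Jensen's inequality, every instance therefore has $\mathbb E\,\mathrm{Reg}_{\pi(j)}\le4+2CL^3\sigma_j(\mathbf n,S')$.

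If $S'<d$, then $S'=\Omega(S/L^8)$, so $\sigma_j(\mathbf n,S')=O(L^4)\,\sigma_j(\mathbf n,S)$. If $S'=d$, then $\sigma_j(\mathbf n,S')\le\sqrt{2n_j}\le\sqrt2\,\sigma_j(\mathbf n,S)$. Since $\sigma_j(\mathbf n,S)\ge1$, the additive constant is absorbed. ∎
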